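# Uniform Birthdays Minimize Coincidences on Every Graph, up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Color the $n$ vertices of a graph independently from a distribution on $q$ colors. For the complete graph, the uniform distribution maximizes the probability that the coloring is proper. For other graphs this birthday inequality can fail, and it has been open how many colors guarantee it. The best previous bound in terms of $n$ was $q\ge Cn$ for an unspecified constant $C$. Our main result is that the threshold is
$$n-(1+o(1))\frac{\ln n}{\ln\ln n}.$$
For $q\ge n-1$ we prove more: uniform and non-uniform colorings can be coupled so that every coincidence in the first is also a coincidence in the second. For graphs of maximum degree $\Delta$, we place the threshold between $(1/\ln 2-o(1))\Delta$ and $2\Delta-1$. One step of the proofs resembles a "blurring" argument from the theory of contrastive learning.

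## 1 Introduction

The chance that $n$ people have distinct birthdays is largest when all $q$ days are equally likely (Bloom, 1973; Munford, 1977). Suppose that only coincidences between friends matter. The relevant quantity is then the probability $\Phi_G(p)$ that independent colors with law $p$ properly color the friendship graph $G$. Fadnavis (2011), who credits Diaconis with introducing her to the problem, asked whether
$$\Phi_G(p)\le \Phi_G(\mathbf u)\quad\text{for every distribution } p \text{ on } q \text{ colors},\tag{1}$$
where $\mathbf u$ is uniform. She recorded a counterexample of Helleloid: for the star $K_{1,4}$, the law $(1/5,4/5)$ beats $(1/2,1/2)$. She also proved (1) for very large $q$.

This leaves the question of how many colors are needed. The same question arises in extremal graph theory, because $\Phi_G(p)$ is the density of $G$ in a large complete $q$-partite graph with part proportions $p$. There, a conjecture of Lidický and Murphy (2021) would imply that $q\ge n+1$ suffices.

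The classical proof averages two probabilities at a time. That cannot work for general graphs, however large $q$ is: pad Helleloid's example with colors of probability zero, and averaging the two nonzero entries decreases $\Phi_G$. We instead move mass toward the rarest colors. This resembles an argument of Parulekar et al. (2023), who studied uniform minimizers of the InfoNCE loss with finitely many samples. They run an independent Markov chain on each sample, blurring its law toward uniform, and show that the objective improves along the way.

**Main Contributions.** We use a chain that resamples vertices from the currently rarest colors. The derivative along this chain reduces to a comparison between two colors in a uniform coloring with some vertices frozen. We carry out this comparison in three settings.

**(Uncrowded Setting)** If $q\ge n-1$, the partition into color classes is stochastically finest under $\mathbf u$ (Theorem 4.2). This gives (1) for all graphs at once.

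**(Crowded Setting)** Inequality (1) continues to hold for all graphs down to $q=n-(1+o(1))\ln n/\ln\ln n$, and no further (Theorem 5.1).

**(Bounded-Degree Setting)** Inequality (1) holds for $q\ge2\Delta-1$ and can fail for $q=(1/\ln2-o(1))\Delta$ (Theorem 6.1). This determines the order of the threshold, but not its constant.

With 365 days, for example, (1) holds for every friendship graph on at most 366 people and fails for one on 371.

### 1.1 Related Work

Fadnavis (2011) proved (1) for $q>4\cdot10^4\Delta^4$, and for stars with $q\ge n$. Fadnavis (2015) proved it for claw-free graphs and all $q$.

A graph $G$ is $K_{q+1}$-Turán-good if the balanced complete $q$-partite graph has the most copies of $G$ among large $K_{q+1}$-free graphs. This property implies (1). It is known for $q\ge300n^9$ (Morrison et al., 2023), for $q\ge168|E(G)|$ (Wang et al., 2026), and for $q\ge Cn$ (Zhao et al., 2026); see also Yang (2026). The Lidický–Murphy conjecture, as stated by Morrison et al., asserts it for $q\ge n+1$. Our results concern $q$-partite hosts only. Unbalanced optima for this problem go back to Győri et al. (1991).

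When $p$ is uniform on $q-1$ colors, (1) becomes the "shameful" inequality. Bartels and Welsh (1995) conjectured it for $q=n$, and Dong (2000) proved it for $q\ge n$, following work of Seymour (1997). Zhao et al. (2026) proved this special case for $q\ge C\Delta$.

The blurring strategy of Parulekar et al. (2023) prompted our choice of problem, and the chain in Section 3 is a variant of theirs, but we use none of their results. Several other ingredients have precedents. Freezing random vertices to lower a weight underlies the field dynamics of Chen et al. (2021). Morrison et al. (2023) split a large part into a copy of a small part and a surplus, and cancel terms by an involution. Zhang and Dong (2026) use induction by deleting a color class. The subcriticality behind our $2\Delta$ bound is familiar from Jerrum (1995).

## 2 Problem Formulation

**Colorings and partitions.** Let $|V|=n$ and $q\ge2$. For a coloring $\sigma:V\to[q]$, write $I_c=\sigma^{-1}(c)$ and $N_c=|I_c|$. Let $\Pi(\sigma)$ be the partition of $V$ into nonempty color classes. We write $\Pi_p$ for this partition when the colors are independent with law $p$. In a graph, $d_v$ is the degree of $v$, and $\Gamma(S)$ is the set of vertices with a neighbor in $S$.

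**Monotone scores.** A real function $f$ on partitions of $V$ is *monotone* if splitting a block never decreases it. Write $f(\sigma)=f(\Pi(\sigma))$ and
$$F(w)=\sum_{\sigma}f(\sigma)\prod_c w_c^{N_c}.$$
This polynomial is symmetric and homogeneous, and $F(p)=\mathbb E f(\Pi_p)$. The indicator that every block is independent in $G$ is monotone. For this score $F=\Phi_G$, the chromatic symmetric function of Stanley (1995) in $q$ variables.

**Thresholds.** Let $q^*(n)$ be the least $q_0$ such that (1) holds for all $q\ge q_0$ and all $n$-vertex graphs. Define $q^*_{\deg}(\Delta)$ in the same way for graphs of maximum degree at most $\Delta$.

## 3 Blurring toward the Rarest Colors

For a level $\ell\in[\min_c p_c,\max_c p_c]$, set
$$w^\ell_c=\max(p_c,\ell),\qquad p^\ell=w^\ell/\|w^\ell\|_1,\qquad B_\ell=\{c:p_c\le\ell\}.$$
The path $p^\ell$ runs from $p$ to $\mathbf u$. It is the law of a Markov chain in which each vertex, at rate $|B_\ell|/\|w^\ell\|_1$, takes a uniform color from $B_\ell$.

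Call $(w,a,b)$ *normalized* if $a\ne b$, $w_b=1$, and $w_c\ge1$ for all $c$. For such a triple, put
$$D=\partial_bF(w)-\partial_aF(w).$$

**Lemma 3.1.** *If $D\ge0$ for every normalized triple, then $\mathbf u$ maximizes $F$ over distributions. If moreover $D>0$ whenever $1<w_a\le2$, then $\mathbf u$ is the only maximizer.*

*Proof.* The function $F(p^\ell)$ is continuous. Outside finitely many levels,
$$\frac{d}{d\ell}F(p^\ell)=\frac1{\|w^\ell\|_1}\sum_{b\in B_\ell}\sum_a p_a^\ell\,(\partial_b-\partial_a)F(p^\ell).$$
For $b\in B_\ell$ and $a\neq b$, the triple $(w^\ell/\ell,a,b)$ is normalized. By homogeneity every term is nonnegative. Under the second hypothesis, if $p\ne\mathbf u$, some term is positive when $\ell$ is just below $\max_c p_c$. ∎

We next express $D$ through unweighted colorings. Fix a partial coloring $\tau$ of a set $M\subseteq V$, whose vertices we call *frozen*. For an extension $\sigma\supseteq\tau$, let $R_c=|I_c\setminus M|$. Define
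$$S(\tau)=\sum_{\sigma\supseteq\tau}f(\sigma)(R_b-R_a).$$

**Lemma 3.2.** *For every normalized triple,*
$$D=\sum_{M\subseteq V}\ \sum_{\tau:M\to[q]\setminus\{b\}}S(\tau)\prod_{v\in M}(w_{\tau(v)}-1).$$

*Proof.* We have $\partial_cF=\sum_\sigma f(\sigma)\sum_{z\in I_c}\prod_{v\ne z}w_{\sigma(v)}$. Write each factor as $1+(w_{\sigma(v)}-1)$ and expand:
$$\partial_cF=\sum_\sigma\sum_{M\subseteq V}f(\sigma)\,|I_c\setminus M|\prod_{v\in M}(w_{\sigma(v)}-1).$$
Terms in which $M$ meets $I_b$ vanish, since $w_b=1$. ∎

## 4 Results for the Uncrowded Setting

The key lemma says that a color absent from the frozen vertices is used at least as much as any other, provided that enough colors are absent.

**Lemma 4.1.** *Let $f$ be monotone. Suppose that $\tau$ omits $b$, and omits at least $n-|M|-1$ colors in total. Then $S(\tau)\ge0$.*

*Proof.* If $\tau$ omits $a$, then $S(\tau)=0$ by symmetry. Otherwise, let $K$ consist of $a$ and all omitted colors. Since $|K|\ge n-|M|$, every extension satisfies
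$$\bar R:=\frac1{|K|}\sum_{c\in K}R_c\le1.$$
The colors in $K\setminus\{a\}$ are interchangeable. Averaging $R_b$ over them gives
$$S(\tau)=\frac{|K|}{|K|-1}\sum_{\sigma\supseteq\tau}f(\sigma)(\bar R-R_a).$$

Let $f_0(\sigma)$ be the score obtained after splitting $I_a$ into its frozen and unfrozen parts. Applying any permutation of $K$ to the unfrozen vertices leaves $f_0$ unchanged. Hence $\sum_{\sigma\supseteq\tau} f_0(\sigma)(\bar R-R_a)=0$, and so
$$S(\tau)=\frac{|K|}{|K|-1}\sum_{\sigma\supseteq\tau}\big(f_0(\sigma)-f(\sigma)\big)(R_a-\bar R).$$
If $R_a=0$, then $f_0=f$. If $R_a\ge1$, both factors are nonnegative. ∎

**Theorem 4.2.** *Let $q\ge n-1$ and let $p$ be any distribution on $[q]$. There is a coupling in which $\Pi_{\mathbf u}$ always refines $\Pi_p$. In particular, (1) holds for every $n$-vertex graph.*

*Proof.* Every $\tau$ omits at least $q-|M|\ge n-|M|-1$ colors. Lemmas 4.1, 3.2 and 3.1 therefore give $\mathbb Ef(\Pi_p)\le\mathbb Ef(\Pi_{\mathbf u})$ for every monotone $f$. On a finite poset, such an inequality for all increasing functions is equivalent to the existence of an ordered coupling (Strassen, 1965). ∎

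## 5 Results for the Crowded Setting

With fewer colors, individual terms $S(\tau)$ can be negative. Our main theorem determines how long the positive terms outweigh them.

**Theorem 5.1.** *We have $q^*(n)=n-(1+o(1))\ln n/\ln\ln n$. More precisely:*

*(i) Suppose that $q\ge n$, or that $q\ge n-J$ for an integer $J\ge128$ with $(400J)^J\le n$. Then (1) holds for every $n$-vertex graph $G$. If $G$ has an edge and is $q$-colorable, then $\mathbf u$ is the only maximizer.*

*(ii) If $j$ is a positive integer with $j^2\le n<((j+1)/e)^{j+1}$, then (1) fails for some $n$-vertex graph with $q=n-j$.*

*Proof sketch.* Write $q=n-j$. When $w_a\ge j+1$, an induction on the number of colors gives $D\ge0$.

For smaller $w_a$, we reveal the classes of the colors other than $a$ and $b$ in random order. We stop once at least as many colors as vertices remain. The remaining instance is uncrowded, so it contributes a positive margin to $D$. A ballot theorem and a switching argument bound the probability of never stopping by $e^{O(J)}/n$, apart from a negligible tail. That event costs a factor $e^{O(J)}J^J$, so the margin wins.

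For (ii), we join a clique to a small independent set. The full proof is in Appendix A.

### 5.1 Downstream Consequences

Theorem 4.2 applies to every loss that can only grow when color classes merge. Examples are the size of the largest class and any increasing function of the number of monochromatic edges in a hypergraph. Taking $p$ uniform on $q-1$ colors also recovers Dong's theorem at integer arguments.

Theorem 5.1 gives the $q$-partite case of the Lidický–Murphy conjecture, in a wider range than conjectured.

**Corollary 5.2.** *Let $n$ and $q$ be as in Theorem 5.1(i), and let $G$ be a $q$-colorable $n$-vertex graph with an edge. For all large $N$, the balanced complete $q$-partite graph has the most copies of $G$ among $q$-partite graphs on $N$ vertices.*

The proof is in Appendix B. By Theorem 5.1(ii), this range is sharp up to $o(\ln n/\ln\ln n)$.

## 6 Results for the Bounded-Degree Setting

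For sparse graphs, the number of colors needed does not depend on $n$.

**Theorem 6.1.** *We have $(1/\ln2-o(1))\Delta\le q^*_{\deg}(\Delta)\le2\Delta-1$. More precisely:*

*(i) If $q\ge d_v+d_z-1$ for every edge $vz$ of $G$, then (1) holds.*

*(ii) Fix $\theta\in(\ln2,1]$. For all large $\Delta$, inequality (1) fails with $q=\lceil\Delta/\theta\rceil$ for some bipartite graph of maximum degree at most $\Delta$.*

*Proof sketch.* For (i), we explore the subgraph colored $a$ or $b$, starting from the frozen vertices. In expectation, each $b$-layer is at least as large as the next $a$-layer, so $S(\tau)\ge0$. For (ii), we take a random bipartite graph and reserve one heavy color for one side. The full proof is in Appendix C.

## 7 Conclusion

Blurring toward the rarest colors determines the threshold for the birthday inequality on $n$-vertex graphs, including its second-order term. It also gives a single coupling that explains the inequality for $q\ge n-1$. We have not determined the constant in $q^*_{\deg}(\Delta)$, which lies between $1/\ln 2$ and $2$. We also do not extend Corollary 5.2 to all $K_{q+1}$-free hosts.

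## A Proof of Theorem 5.1

In this appendix $F=\Phi_G$ and all colorings are proper. Fix a normalized triple and put $t=w_a$. Give a coloring the weight
$$W(\sigma)=\prod_{c\ne a,b}w_c^{N_c},$$
and extend $W$ additively to sets of colorings. Let $\mathcal C$ be the set of colorings with an edge between $I_a$ and $I_b$.

Expanding $D=\sum_\sigma W(\sigma)(N_bt^{N_a}-N_at^{N_a-1})$ around $t=1$ gives
$$D=\sum_{k\ge1}(t-1)^kD_k,\qquad D_k=\sum_\sigma W(\sigma)\binom{N_a}{k}(N_b-N_a+k).\tag{2}$$
The term $k=0$ vanishes by symmetry.

By Lemma 3.2, $D_k$ is a nonnegative combination of the $S(\tau)$ with $|\tau^{-1}(a)|=k$. Such a $\tau$ omits at least $q-|M|+k-1$ colors. Lemma 4.1 therefore yields
$$D_k\ge0\qquad\text{for } k\ge\max(1,n-q).\tag{3}$$

### A.1 A heavy color

Let $H$ be a graph on $m$ vertices and let $X\subseteq V(H)$. Color $H$ with the color $a$, which is barred from $X$, and with $r\ge0$ *further* colors of weights $w_c\ge1$.

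Consider pairs $(\sigma,P)$ with $P\subseteq I_a$. Give such a pair the weight $(s-1)^{|P|}\prod_{c\ne a}w_c^{N_c}$, and put $R=|I_a\setminus P|$. For a family $\mathcal F$ of vertex sets, let $\langle Y\rangle_{\mathcal F}$ be the weighted sum of $Y$ over the pairs with $P\in\mathcal F$.

**Lemma A.1.** *Suppose that $s\ge\max(1,m-r)$ and that $\mathcal F$ is closed under taking supersets. Then:*

*(a) $\langle N_b-R\rangle_{\mathcal F}\ge0$ for every further color $b$ of weight 1;*

*(b) $\langle1-R\rangle_{\mathcal F}\ge0$.*

*Proof.* First suppose that all further colors have weight 1. Given $\sigma$, the set $P$ contains each vertex of $I_a$ independently with probability $1-1/s$. Under a product measure, an increasing and a decreasing function are nonpositively correlated (Harris, 1960). Hence
$$s\langle R\rangle_{\mathcal F}\le\langle N_a\rangle_{\mathcal F}.\tag{4}$$
We use induction on $r$. For $r=0$, part (a) is vacuous, and (b) follows from (4) and $N_a\le m\le s$.

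Let $r\ge1$. On the pairs with $I_b\cap(X\cup\Gamma(P))=\emptyset$, exchange the colors of $I_b$ and $I_a\setminus P$. This is a weight-preserving involution that fixes $P$ and negates $N_b-R$. These pairs thus contribute zero to (a).

Group the other pairs by $B=I_b$, which is nonempty. The conditions $P\in\mathcal F$ and $B\cap(X\cup\Gamma(P))\ne\emptyset$ define a family closed under supersets. Also, $(m-|B|)-(r-1)\le m-r$. By induction, (b) applies to $H-B$ with $r-1$ further colors. Since $|B|-R\ge1-R$, each group has a nonnegative sum. This proves (a).

Summing (a) over the further colors and adding (4) gives $(r+s)\langle R\rangle_{\mathcal F}\le m\langle1\rangle_{\mathcal F}$. This proves (b).

For general weights, expand each $w_c=1+(w_c-1)$ as in Lemma 3.2. Fix the frozen vertices of the further colors, together with the entire class of each further color that has one. These classes are nonempty, so deleting them and their colors does not increase $m-r$. What remains is an instance with unit weights, and no color of weight 1 has been deleted. Summing over these instances completes the proof. ∎

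With $s=1$ and $\mathcal F$ the family of all sets, (b) says that in a weighted random coloring of $H$,
$$\mathbb E N_a\le1\qquad\text{whenever } r\ge m.\tag{5}$$

### A.2 A margin in the uncrowded setting

**Lemma A.2.** *If $q\ge n$, then $D_1\ge W(\mathcal C)/5$.*

*Proof.* By (2),
$$D_1=\sum_v\ \sum_{\sigma:\sigma(v)=a}W(\sigma)\big(N_b-(N_a-1)\big).$$
The terms in which $I_b$ contains no neighbor of $v$ cancel, by exchanging $I_b$ and $I_a\setminus\{v\}$. Thus
$$D_1=\sum_{(v,B)}W_{v,B}\,(|B|-m_{v,B}).$$
Here $B$ contains a neighbor of $v$, $W_{v,B}>0$ is the weight of the event $\{\sigma(v)=a,\ I_b=B\}$, and $m_{v,B}$ is the mean of $Y=N_a-1$ given that event.

The graph $G-B-v$ has at most $n-2$ vertices and $q-2$ further colors. So (5), with $a$ barred from the neighbors of $v$, gives $m_{v,B}\le1$. Set $T=\sum_{(v,B)}W_{v,B}(|B|-1)$. Then
$$D_1\ge T+\sum_{(v,B):|B|=1}W_{v,B}(1-m_{v,B})\ge T.\tag{6}$$
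By the symmetry between $a$ and $b$, we also have
$$T\ge\sum_{\sigma\in\mathcal C}W(\sigma)(N_b-1)=\sum_{\sigma\in\mathcal C}W(\sigma)(N_a-1).\tag{7}$$

Condition on $(v,B)$, and apply (5) after fixing a second vertex of color $a$. This gives $\mathbb E[Y(Y-1)]\le\mathbb EY$. Since $Y\le\binom Y2+\mathbf 1\{Y\ge1\}$, it follows that $m_{v,B}\le2\,\mathbb P(Y\ge1\mid v,B)$.

Each coloring arises from at most $N_a$ choices of $v$. Therefore
$$\sum_{(v,B):|B|=1}W_{v,B}\,m_{v,B}\le2\sum_{\sigma\in\mathcal C:\,N_a\ge2}W(\sigma)N_a\le4T.$$
By (7), also
$$\sum_{(v,B):|B|=1}W_{v,B}\ge W(\mathcal C\cap\{N_b=1\})\ge W(\mathcal C)-T.$$
Substituting both bounds into (6) gives $D_1\ge W(\mathcal C)-4T\ge W(\mathcal C)-4D_1$. ∎

### A.3 Reaching the uncrowded setting

Now let $q=n-j$ with $1\le j\le J$ and $q\ge16J$, and assume that $\mathcal C\ne\emptyset$. Let $\mathbb P$ and $\mathbb E$ refer to the law on $\mathcal C$ proportional to $W$. Let $\kappa=\kappa(\sigma)$ be the number of unused colors.

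**Lemma A.3.** *For every $\alpha$, we have $\mathbb P(N_a\ge\alpha)=\mathbb P(N_b\ge\alpha)\le J^{J+1-\alpha}$.*

*Proof.* Order $V$. Condition on $I_b=B$ and on the first vertex $v$ of $I_a\cap\Gamma(B)$. What remains is a coloring of $G-B-v$ in which $a$ is barred from the neighbors of $v$ and from the earlier vertices of $\Gamma(B)$. This instance has $m-r\le j\le J$.

Let $Z(s)=\mathbb E[s^{N_a-1}\mid B,v]$. Lemma A.1(b), with $s=J$ and $\mathcal F$ the family of all sets, says that $Z'(J)\le Z(J)$. The function $x\mapsto\ln Z(e^x)$ is convex and vanishes at $0$. Hence
$$\ln Z(J)\le\frac{JZ'(J)}{Z(J)}\ln J\le J\ln J.$$
Markov's inequality gives the bound, and symmetry gives the equality. ∎

For an ordering $c_1,\dots,c_{q-2}$ of the colors other than $a$ and $b$, put
$$\delta_i=j+\sum_{l\le i}(1-N_{c_l}).$$
This is the number of vertices minus the number of colors that remain after deleting the first $i$ classes. Call $\sigma$ *bad* for the ordering if $\delta_i\ge1$ for all $i$, and *good* otherwise. Let $\beta(\sigma)$ be the probability that $\sigma$ is bad for a uniformly random ordering.

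**Lemma A.4.** *For $\sigma\in\mathcal C$, we have $\beta(\sigma)\le3^j(N_a+N_b-2)/(\kappa+1)$.*

*Proof.* We use the ballot theorem (Takács, 1967). Suppose that $L$ integers, each at least $-1$, have sum $-h<0$ and are taken in uniformly random order. Then the walk from $h$ with these steps first reaches $0$ at step $L$ with probability $h/L$.

Put $h=N_a+N_b-2=\delta_{q-2}$. If $h=0$, then $\beta=0$. If $h\ge1$ and $\kappa<j$, the claimed bound exceeds 1. So assume that $h\ge1$ and $\kappa\ge j$.

Read the walk $(\delta_i)$ backward and discard its zero steps. It goes from $h$ to $j$, with $\kappa$ steps equal to $-1$ and some number $\nu$ of positive steps. Here $\nu\le\kappa+j\le2\kappa$. The coloring is bad exactly when this walk stays positive.

Add $j$ extra steps equal to $-1$, and order all $L=\kappa+\nu+j$ steps at random. The last $j$ steps all equal $-1$ with probability
$$\prod_{i=1}^j\frac{\kappa+i}{\kappa+\nu+i}\ge3^{-j}.$$
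Given this, the earlier steps are a uniform ordering of the original ones, so the walk first reaches $0$ at step $L$ with probability $\beta$. Hence $3^{-j}\beta\le h/L\le h/(\kappa+1)$. ∎

**Lemma A.5.** *We have $\displaystyle\mathbb E\left[\frac{\mathbf 1\{N_a+N_b\ge3\}}{\kappa+1}\right]\le\frac{32j}{q}$.*

*Proof.* Colorings with $\kappa\ge q/8$ contribute at most $8/q$. Let $\mathcal A$ be the set of $\sigma\in\mathcal C$ with $\kappa<q/8$ and $N_a+N_b\ge3$.

Every coloring satisfies $\sum_c\max(N_c-1,0)=\kappa+j$. So it has at most $\kappa+j$ classes of size at least two. Each $\sigma\in\mathcal A$ therefore has at least $q-2\kappa-j-2\ge q/2+1$ singleton classes with colors other than $a,b$. These form at least $q^2/8$ pairs of colors $c<c'$.

For each such pair we define $\sigma'\in\mathcal C$ with $W(\sigma')\ge W(\sigma)$. Below, $\kappa$ always means $\kappa(\sigma)$.

**Case 1: the two singletons are adjacent.** Exchange the classes of $a$ and $c$, and those of $b$ and $c'$. The weight is multiplied by $w_c^{N_a-1}w_{c'}^{N_b-1}\ge1$, and $\kappa(\sigma')=\kappa$. In $\sigma'$, one of $c,c'$ has a class of size at least two. So a given $\sigma'$ arises from at most $(\kappa+j)q\le jq(\kappa+1)$ triples $(\sigma,c,c')$.

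**Case 2: they are not adjacent.** Give both vertices the heavier of the two colors, breaking ties by index. The weight does not decrease, and $\kappa(\sigma')=\kappa+1$. The triple is determined by $\sigma'$, the recolored vertex and the vacated color. So a given $\sigma'$ arises from at most $n(\kappa+1)\le2q(\kappa+1)$ triples.

Summing $W(\sigma)/(\kappa+1)$ over all triples gives
$$\frac{q^2}{8}\sum_{\sigma\in\mathcal A}\frac{W(\sigma)}{\kappa+1}\le(j+2)\,q\,W(\mathcal C).$$
The expectation is thus at most $(8+8(j+2))/q\le32j/q$. ∎

### A.4 Proof of part (i)

If $G$ has no edge or is not $q$-colorable, then $\Phi_G$ is constant on distributions. Otherwise $W(\mathcal C)>0$, and we verify both hypotheses of Lemma 3.1. For $q\ge n$, they follow from (2), (3) and Lemma A.2.

Let $q=n-j$ with $1\le j\le J$, so that $q\ge n/2\ge16J$. If $t\ge j+1$, apply Lemma A.1(a) with $H=G$, $X=\emptyset$, $r=q-1$, $s=t$, and $\mathcal F$ the family of all sets. It gives $D\ge0$.

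It remains to show that $D>0$ for $1<t\le j+1$. By (3),
$$D\ge\sum_{k=1}^j(t-1)^kD_k.$$
Fix an ordering of the other colors, and split the sum defining each $D_k$ into three parts.

- **Good colorings.** Group them by the first $i$ with $\delta_i\le0$ and by the classes of $c_1,\dots,c_i$. Up to a constant weight factor, each group consists of all colorings of an induced subgraph with at least as many colors as vertices. By (3) and Lemma A.2, good colorings contribute nonnegatively to every $D_k$, and at least $W(\mathcal C\cap\mathrm{good})/5$ to $D_1$.

- **Bad colorings outside $\mathcal C$.** Fix all classes other than $I_a$ and $I_b$. The remaining vertices are independent, so the contribution to $\Phi_G$ is a multiple of a power of $w_a+w_b$. The operator $\partial_b-\partial_a$ annihilates it, so the contribution to every $D_k$ is zero.

- **Bad colorings in $\mathcal C$.** Each contributes at least $-W(\sigma)N_a\binom{N_a}{k}$ to $D_k$.

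For $k\le j$ we have $(t-1)^k\le(t-1)J^J$. Also, $\frac15+J^JN_a2^{N_a}\le2J^J4^{N_a}$. Adding the three parts and averaging over orderings gives
$$\frac{D}{(t-1)W(\mathcal C)}\ge\frac15-2J^J\,\mathbb E\big[4^{N_a}\beta\big].\tag{8}$$

Split the expectation according to whether $\max(N_a,N_b)\le3J$. Use Lemmas A.4 and A.5 on that event, and Lemma A.3 on its complement:
$$\mathbb E\big[4^{N_a}\beta\big]\le64^J\cdot3^J\cdot6J\cdot\frac{32J}{q}+2\sum_{\alpha>3J}4^\alpha J^{J+1-\alpha}\le\frac{192J^2\cdot192^J}{q}+2J^{J+1}\Big(\frac4J\Big)^{3J}.$$
Since $q\ge(400J)^J/2$ and $J\ge128$,
$$2J^J\,\mathbb E\big[4^{N_a}\beta\big]\le768J^2\Big(\frac{192}{400}\Big)^J+4J\Big(\frac{64}{J}\Big)^J\le(768J^2+4J)\,2^{-J}<\frac1{10}.$$
By (8), $D\ge(t-1)W(\mathcal C)/10>0$, as required. Dividing by $t-1$ and letting $t\downarrow1$ also shows that $D_1>0$. ∎

### A.5 Proof of part (ii) and the asymptotic formula

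Let $G$ consist of a clique on $q-1$ vertices, completely joined to an independent set on $j+1$ vertices. In a proper $q$-coloring, the whole independent set takes the one color missing from the clique. Thus
$$\Phi_G(p)=(q-1)!\,\Big(\prod_cp_c\Big)\sum_cp_c^{\,j}.$$
Take $p=(j+1,1,\dots,1)/n$ and keep only the first term of the sum:
$$\frac{\Phi_G(p)}{\Phi_G(\mathbf u)}\ge\frac{(j+1)^{j+1}}{n}\Big(1+\frac jq\Big)^{-(n-1)}\ge\frac{(j+1)^{j+1}}{n}\,e^{-j-j(j-1)/q}.$$
The condition $j^2\le n$ gives $j(j-1)\le q$. So the ratio is at least $((j+1)/e)^{j+1}/n>1$.

Finally, consider the largest $J$ with $(400J)^J\le n$ and the least $j$ with $((j+1)/e)^{j+1}>n$. Both equal $(1+o(1))\ln n/\ln\ln n$. For large $n$, parts (i) and (ii) give $n-j<q^*(n)\le n-J$. ∎

## B Proof of Corollary 5.2

We may assume that the host is complete $q$-partite, with part sizes $x_1,\dots,x_q\ge0$. The number of embeddings of $G$ is
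$$Q(x)=\sum_{\sigma\text{ proper}}\ \prod_c x_c(x_c-1)\cdots(x_c-N_c+1).$$
This symmetric polynomial has top-degree part $\Phi_G$. Since $\mathbf u$ is the only maximizer of $\Phi_G$, any optimal part sizes $y$ satisfy $y/N\to\mathbf u$ as $N\to\infty$.

Let $e_c$ denote the coordinate vectors. The polynomial $Q(x+e_b)-Q(x+e_a)$ is antisymmetric in $x_a,x_b$, so it equals $(x_a-x_b)A(x)$ for a polynomial $A$ of degree at most $n-2$. The part of $A$ of degree $n-2$ is $(\partial_b-\partial_a)\Phi_G/(x_a-x_b)$. Its value at $(1,\dots,1)$ is $D_1$, which is positive by Appendix A.

Hence $A(y-e_a)>0$ for large $N$. If $y_a\ge y_b+2$, then $Q(y-e_a+e_b)>Q(y)$, contradicting optimality. So the parts are balanced. ∎

## C Proof of Theorem 6.1

### C.1 Proof of part (i)

By Lemmas 3.1 and 3.2, it suffices to show that $S(\tau)\ge0$ whenever $\tau$ omits $b$. We may assume that $\tau$ has a proper extension. Let $\sigma$ be a uniformly random one, and let $H=G[I_a\cup I_b]$.

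Let $L_i$ be the set of vertices at distance $i$ in $H$ from $L_0=\tau^{-1}(a)$. Odd layers have color $b$, and even layers have color $a$. All frozen vertices of $H$ lie in $L_0$. Exchanging $a$ and $b$ on the components of $H$ that miss $L_0$ is an involution on the proper extensions. Therefore
$$\mathbb E[R_b-R_a]=\sum_{i\text{ odd}}\mathbb E\big[|L_i|-|L_{i+1}|\big].\tag{9}$$

Fix an odd $i$ and condition on $L_0,\dots,L_i$. The next layer consists of the vertices of color $a$ in
$$U=\Gamma(L_i)\setminus(M\cup L_0\cup\dots\cup L_i).$$
Take $z\in U$, and condition also on the colors of all other vertices. Then $\sigma(z)$ is uniform on the colors consistent with the conditioning.

Any color outside $\{a,b\}$ that is absent from the neighbors of $z$ is consistent, because leaving $z$ out of $H$ does not change $L_0,\dots,L_i$. The color $b$ is present on a neighbor of $z$. So if $a$ is consistent, then every absent color is consistent, and there are at least $q-d_z$ of them.

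Each $v\in L_i$ has a neighbor in $L_{i-1}$, so it has at most $d_v-1$ neighbors in $U$. Any such neighbor $z$ satisfies $q-d_z\ge d_v-1\ge1$, and hence has color $a$ with probability at most $1/(d_v-1)$. Summing gives
$$\mathbb E\big[|L_{i+1}|\,\big|\,L_0,\dots,L_i\big]\le|L_i|.$$
Thus (9) is nonnegative. ∎

### C.2 Proof of part (ii)

Put $\rho=\Delta/q$, so that $\rho\le1$ and $\rho\to\theta$ as $\Delta\to\infty$. Let $G$ be the union of $\Delta$ independent uniform perfect matchings between sets $V_1$ and $V_2$ of size $N$, with parallel edges merged.

**The uniform distribution.** We use two standard bounds on empirical distributions (Cover and Thomas, 2006, §11.1). A sample of $N$ uniform colors has empirical distribution $\mu$ with probability at most $e^{-N\,\mathrm{KL}(\mu\|\mathbf u)}$. If $\nu$ is a possible empirical distribution, a sample from $\nu$ has that empirical distribution with probability at least $(N+1)^{-q}$.

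Fix a coloring with empirical distributions $\mu$ on $V_1$ and $\nu$ on $V_2$. Under a random matching, the colors of the partners of $V_1$ form an independent sample from $\nu$, conditioned to have empirical distribution $\nu$. So the matching has no monochromatic edge with probability at most $(N+1)^qe^{-N\langle\mu,\nu\rangle}$.

Let $\eta(x)=x\ln x-x+1$, $x_c=q\mu_c$ and $y_c=q\nu_c$. Then
$$\mathrm{KL}(\mu\|\mathbf u)+\mathrm{KL}(\nu\|\mathbf u)+\Delta\langle\mu,\nu\rangle=\rho+\frac1q\sum_c\big[\eta(x_c)+\eta(y_c)+\rho(x_c-1)(y_c-1)\big].$$
Each bracket is nonnegative. By symmetry, the only case to check is $x_c=1+s$ and $y_c=1-r$, with $s\ge0$ and $0\le r\le1$. In that case
$$\eta(1+s)\ge rs-(e^r-1-r),\qquad \eta(1-r)=\sum_{k\ge2}\frac{r^k}{k(k-1)}\ge e^r-1-r,$$
and $rs\ge\rho rs$.

Summing over the at most $(N+1)^{2q}$ pairs $(\mu,\nu)$ bounds $\mathbb E\,\Phi_G(\mathbf u)$. Hence some outcome $G$ satisfies
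$$\Phi_G(\mathbf u)\le(N+1)^{q(\Delta+2)}e^{-\rho N}.\tag{10}$$

**A better distribution.** Since $e^\theta>2$, we can fix a small $\varepsilon>0$ with
$$\gamma:=\ln\big[(1-\varepsilon)\big(1+\varepsilon(e^\theta-1)\big)\big]>0.$$
Let $p$ give mass $\varepsilon$ to color 1 and spread the rest evenly. Count only the colorings in which $V_2$ avoids color 1.

For $v\in V_1$, let $\alpha_v$ be the fraction of the other $q-1$ colors that are absent from its neighbors, when $V_2$ is colored uniformly with those colors. Then
$$\Phi_G(p)\ge(1-\varepsilon)^N\,\mathbb E\prod_{v\in V_1}\big(\varepsilon+(1-\varepsilon)\alpha_v\big).$$
Each $\alpha_v$ stochastically dominates the fraction $\alpha$ of empty boxes when $\Delta$ balls are thrown into $q-1$ boxes. By Jensen's inequality,
$$\frac1N\ln\Phi_G(p)\ge\ln(1-\varepsilon)+\mathbb E\ln\big(\varepsilon+(1-\varepsilon)\alpha\big).\tag{11}$$

The right side of (11) does not depend on $N$. As $\Delta\to\infty$, we have $\mathbb E\alpha\to e^{-\theta}$. Also $\operatorname{Var}\alpha\le1/(q-1)$, since the events that different boxes are empty are negatively correlated. By bounded convergence, the right side of (11) tends to $-\theta+\gamma$.

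It therefore exceeds $-\rho$ for all large $\Delta$. For such a $\Delta$, comparing (10) and (11) gives $\Phi_G(p)>\Phi_G(\mathbf u)$ once $N$ is large. ∎
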